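\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vea}{\bm{a}}
\newcommand{\ved}{\bm{d}}
\newcommand{\vex}{\bm{x}}
\newcommand{\vey}{\bm{y}}
\newcommand{\vez}{\bm{z}}

\title{Resolving Cumulative Delegations without Quantifier Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
K\"oppe, Kouteck\'y, Sornat and Talmon showed that fine-grained delegations of cumulative ballots can always be resolved under three notions of proportionality. They also showed that, for fixed numbers of voters and candidates, a point within distance $\epsilon$ of an exact resolution can be computed in time polynomial in the length of the rational input and in $\log(1/\epsilon)$. Their proof rests on the fixed-point theorems of Brouwer and Kakutani and on Renegar's algorithm for real algebraic formulae.

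We give a short proof that keeps only Brouwer's theorem. A single shift of the best-response function yields both the existence of a solution and, by counting monomials, a univariate polynomial that vanishes on its coordinates. A second count of monomials and binary search then locate a solution.
\end{abstract}

\section{Introduction}

We recall the setting and the theorem that we reprove. We then outline our argument and credit the ideas on which it draws.

\paragraph{Fine-grained liquid democracy (FGLD)}
Liquid democracy lets a voter hand her vote to a delegate, who may hand it on in turn. In the fine-grained version, due to Brill and Talmon~\cite{BT}, different parts of one ballot may go to different delegates.

\paragraph{FGLD for cumulative ballots (CBs)}
K\"oppe et al.~\cite{KKST} applied this idea to ballots that spread one unit of support over the candidates. A voter allots a budget to each of several bundles of candidates, and asks that each budget be divided in proportion to the ballot of a delegate. Three of their formalisations of this request always admit a solution; these are called (EP), (EP-TI) and (WCC). Their main algorithmic result~\cite[Theorem~10]{KKST} says that, for these notions and for fixed numbers of voters and candidates, one can get within distance $\epsilon$ of an exact solution in time polynomial in the input length and $\log(1/\epsilon)$.

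Their proof writes the requirements as a formula and passes it to an algorithm of Renegar~\cite{RenApprox}, which builds on his three-part work on quantifier elimination~\cite{RenQE}. The algorithmic difficulty lies entirely inside that citation. We prove the whole statement, existence included, in about two pages (Theorem~\ref{thm:main}). Apart from Brouwer's theorem, we use only linear dependence, division with remainder and elementary calculus. No resultants, infinitesimal field extensions, Gr\"obner bases or Sturm sequences appear, and the three notions are handled together.

\paragraph{Technical overview}
We would like a univariate polynomial whose roots include the coordinates of a solution. The obstacle is that solutions need not be isolated.

\begin{example}
Two voters delegate their entire ballots over two candidates to each other, and each asks for an exact copy of the other's proportions. For every $a\in[0,1]$, both may vote $[a,1-a]$. No non-zero polynomial vanishes at all these values of $a$.
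\end{example}

We therefore single out one solution. If $f$ is the best-response function, we solve
\[
  \vex=f(\vex)+\bigl(t^{D},t^{D^2},\dots,t^{D^N}\bigr)
\]
for a large integer $D$, and let $t\to0$. This shift serves two purposes. It is positive, so no delegate ever gives zero support to a bundle, and Kakutani's theorem is not needed. Its coordinates also live on very different scales, so an algebraic relation between them and a coordinate of $\vex$ has a single lowest-order term. That term is the polynomial we want. Its roots span a grid of bounded size that contains a solution. A grid point that almost satisfies the constraints satisfies them exactly, so it suffices to approximate the grid and return its best point.

The individual ingredients are classical. The use of algebraic dependence for elimination goes back at least to Perron; see P{\l}oski~\cite{Ploski} and Jelonek~\cite{Jelonek}. The exponents $D^j$ are Kronecker's substitution. Perturbing a degenerate system and keeping the lowest-order coefficient is the idea behind Canny's generalised characteristic polynomial~\cite{Canny} (see also Rojas~\cite{Rojas}), and it is central to the critical point method~\cite{GV,RenQE,BPR}. A recent short argument of this type, using a gradient system and a determinant to bound the minimum of a polynomial, appears in Meiburg~\cite[Lemma~2]{Meiburg}. Lemma~\ref{lem:gap} is a Liouville-type bound; Scheinerman~\cite{Scheinerman} also derives such bounds by linear algebra. Lemma~\ref{lem:cells} is a relaxed form of the root isolation of Collins and Loos~\cite{CL}. Our contribution is to let one shift of the fixed-point equation provide both existence and elimination, which leaves only these elementary steps.

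\paragraph{Paper structure}
Sections~\ref{section:formal} and~\ref{section:proportionality} give the definitions, and Section~\ref{section:proof} gives the proof. Section~\ref{section:generalizations}, which is not needed for the main theorem, extends the method to non-empty compact semialgebraic sets in fixed dimension.

\section{Formal Model}\label{section:formal}

We write $[N]=\{1,\dots,N\}$ and measure distances in the $\ell_\infty$-norm. An \emph{$\epsilon$-strong approximation} of a point is a rational vector within distance $\epsilon$ of it. The precision $\epsilon\in(0,1)$ may be taken to be a power of $1/2$.

An \emph{instance} has a set $V$ of $n$ voters and a set $C$ of $m$ candidates. Every voter $v$ chooses a partition of $C$ into \emph{bundles}. To each of her bundles $S$ she attaches a \emph{delegate} $\delta(v,S)\in V$ and a \emph{budget} $b_{v,S}\ge0$, and her budgets add up to $1$. Under (EP-TI) and (WCC) she also attaches a \emph{weight} $w_{v,S}>0$ and a \emph{default} $\ved_{v,S}\in\R_{\ge0}^S$ whose entries add up to $b_{v,S}$. A direct vote is a one-element bundle that she delegates to herself. When these numbers are rational, $L$ denotes their total encoding length.

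Put $N=nm$ and identify $V\times C$ with $[N]$. A \emph{solution} is a vector $\vex\in[0,1]^N$ with $\sum_{c\in S}x_{v,c}=b_{v,S}$ for every voter $v$ and each of her bundles $S$.

\section{Notions of Proportionality}\label{section:proportionality}

The three notions of~\cite{KKST} fit into one formula. Consider a bundle $S$ of a voter $v$. Write $u=\delta(v,S)$, drop the subscripts from $b$, $w$ and $\ved$, and let $\sigma=\sum_{c\in S}x_{u,c}$ be the delegate's support for $S$. The \emph{best response} is
\begin{equation}\label{eq:f}
  f(\vex)_{v,c}=b\cdot\frac{x_{u,c}+\tau d_c}{\sigma+\tau b}\qquad(c\in S),
\end{equation}
where
\[
  \tau=\begin{cases}
    0 & \text{for exact proportionality (EP),}\\
    \max\{0,\,1/w-\sigma\} & \text{for its interpolated threshold variant (EP-TI),}\\
    1/w & \text{for weighted convex combinations (WCC).}
  \end{cases}
\]
We allow different bundles to follow different notions.

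At a non-negative $\vex$, the denominator in~\eqref{eq:f} vanishes only if $\sigma=0$ and either the notion is (EP) or $b=0$. In these cases the voter accepts any division of her budget. So a solution $\vex$ is \emph{proportional} if $x_{v,c}=f(\vex)_{v,c}$ whenever the denominator is non-zero.

Define the \emph{residual} $R(\vex)$ as the largest absolute value of the expressions
\begin{equation}\label{eq:residual}
  \sum_{c\in S}x_{v,c}-b
  \qquad\text{and}\qquad
  x_{v,c}\,(\sigma+\tau b)-b\,(x_{u,c}+\tau d_c)\quad(c\in S),
\end{equation}
over all voters and bundles. Let $\Lambda=5m+W$, where $W$ is the largest value of $1/w$ in the instance, or $0$ if there are no weights.

\begin{observation}\label{obs:residual}
On $[0,1]^N$, the function $R$ is $\Lambda$-Lipschitz and vanishes exactly at the proportional solutions.
\end{observation}

\begin{proof}
If $\sigma+\tau b=0$, then $x_{u,c}=\tau b=0$ and the second expression is zero. Otherwise it is zero if and only if $x_{v,c}=f(\vex)_{v,c}$. Moving $\vex$ by $\eta$ changes $\sigma$ and $\tau$ by at most $m\eta$, and $\sigma+\tau b\le m+W$. Hence each expression changes by at most $(m+W)\eta+2m\eta+(1+m)\eta\le\Lambda\eta$.
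\end{proof}

A \emph{branch} is a choice of one of the formulas $\tau=0$ and $\tau=1/w-\sigma$ for each (EP-TI) bundle. There are at most $2^N$ branches, and at every point at least one of them is \emph{valid}, meaning that it gives the true values of $\tau$. In a branch, the numerator and denominator of~\eqref{eq:f} are affine, and the expressions~\eqref{eq:residual} are polynomials of degree at most $2$.

\section{Existence and Computation of Solutions}\label{section:proof}

We rely on one fixed-point theorem.

\begin{proposition}[Brouwer's theorem~\cite{Brouwer}]
Every continuous self-map of a non-empty compact convex subset of $\R^N$ has a fixed point.
\end{proposition}

In all running times $N$ is fixed. Polynomials have rational coefficients and are written densely, so arithmetic with them takes polynomial time, as does finding a linear dependence by Gaussian elimination. In our application in this section all degrees depend on $N$ alone, and the next two lemmata then use only a bounded number of arithmetic operations.

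\subsection*{Counting Monomials}

\begin{lemma}\label{lem:eliminate}
Let $p_1,\dots,p_N,q\in\Q[x_1,\dots,x_N]$ have degree at most $k$, let $D>(Nk+1)^N$ be an integer, and let $i\in[N]$. In time polynomial in $D$ and the input length, one can compute a non-zero $P\in\Q[T]$ with the following property. If, along a sequence of positive $t\to0$, points $\vex(t)\in\R^N$ satisfy
\[
  q(\vex(t))\ne0,\qquad
  \frac{p_j(\vex(t))}{q(\vex(t))}=t^{D^j}\ \text{ for all } j\in[N],\qquad
  x_i(t)\to\xi\in\R,
\]
then $P(\xi)=0$.
\end{lemma}

\begin{proof}
Consider the $D^{N+1}$ polynomials
\[
  G_{\vea,e}=x_i^{\,e}\prod_{j=1}^N p_j^{\,a_j}q^{D-a_j},
  \qquad e,a_1,\dots,a_N\in\{0,\dots,D-1\}.
\]
Their degrees are less than $(Nk+1)D$, so together they involve at most $((Nk+1)D)^N<D^{N+1}$ monomials. Compute a non-trivial relation $\sum\lambda_{\vea,e}G_{\vea,e}=0$. Evaluating it at $\vex(t)$ and dividing by $q(\vex(t))^{ND}$ gives
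\[
  \sum_{\vea}t^{r(\vea)}P_{\vea}(x_i(t))=0,
  \qquad\text{where}\quad
  r(\vea)=\sum_j a_jD^j,\quad
  P_{\vea}(T)=\sum_e\lambda_{\vea,e}T^e.
\]
The integers $r(\vea)$ are distinct, as they have different digits in base $D$. Let $P$ be the non-zero $P_{\vea}$ with the least $r(\vea)$. Dividing by this power of $t$ and letting $t\to0$ leaves $P(\xi)=0$.
\end{proof}

\begin{lemma}\label{lem:gap}
Given a non-constant $P\in\Q[T]$ and any $H\in\Q[x_1,\dots,x_N]$, one can compute in polynomial time a rational $\gamma>0$ with the following property. If all coordinates of $\vez$ are roots of $P$ and $|H(\vez)|<\gamma$, then $H(\vez)=0$.
\end{lemma}

\begin{proof}
Let $K=(\deg P)^N$, and reduce $1,H,\dots,H^K$ modulo $P(x_1),\dots,P(x_N)$. This preserves their values at every such $\vez$. The $K+1$ remainders involve at most $K$ monomials, so we can compute a linear dependence $\lambda_0,\dots,\lambda_K$ among them. Scale it so that its first non-zero coefficient is $\lambda_r=1$, and put $\gamma=1/\sum_j|\lambda_j|\le1$. The number $h=H(\vez)$ satisfies $\sum_j\lambda_jh^j=0$. If $0<|h|<\gamma$, then
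\[
  1=\Bigl|\sum_{j>r}\lambda_jh^{j-r}\Bigr|\le|h|/\gamma<1,
\]
a contradiction.
\end{proof}

\subsection*{Shifting the Best Response}

\begin{lemma}\label{lem:shift}
Every instance has a proportional solution. For rational data, one can compute in polynomial time a non-zero $P\in\Q[T]$ that vanishes at all coordinates of some proportional solution $\vex^*$.
\end{lemma}

\begin{proof}
Let $D=(N^2+N+1)^N+1$, and for $0<t<1$ let $\vey(t)=(t^D,t^{D^2},\dots,t^{D^N})$. At a strictly positive vector every $\sigma$ is positive, so $f$ is continuous there. Its entries on a bundle are non-negative and add up to $b\le1$. Thus $\vex\mapsto f(\vex)+\vey(t)$ is a continuous self-map of the cube $\vey(t)+[0,1]^N$, and Brouwer's theorem gives a point of this cube with
\begin{equation}\label{eq:shift}
  \vex(t)-f(\vex(t))=\vey(t).
\end{equation}
Choose a sequence $t\to0$ along which $\vex(t)$ converges, say to $\vex^*\in[0,1]^N$, and one branch is valid at every $\vex(t)$. By~\eqref{eq:shift}, the expressions~\eqref{eq:residual} take the values $\sum_{c\in S}y_{v,c}(t)$ and $y_{v,c}(t)(\sigma+\tau b)$ at $\vex(t)$. These tend to $0$, so $R(\vex^*)=0$ by continuity. Hence $\vex^*$ is a proportional solution.

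Now suppose that the data are rational. In each branch, let $q$ be the product of the denominators in~\eqref{eq:f}, one for each of the at most $N$ bundles, and let $p_j=q\cdot(x_j-f(\vex)_j)$. These are polynomials of degree at most $k=N+1$. Apply Lemma~\ref{lem:eliminate} to every branch and every $i\in[N]$, and let $P$ be the product of the outputs. In the branch that is valid along our sequence we have $q(\vex(t))>0$, and~\eqref{eq:shift} says that $p_j/q=t^{D^j}$ at $\vex(t)$. So $P(x_i^*)=0$ for every $i$.
\end{proof}

\subsection*{Searching the Grid}

We need not isolate the roots of $P$, because extra grid points do no harm. For non-zero $P$, let $\widehat P=P\cdot P'\cdots P^{(\deg P)}$, which is also non-zero. If $1/\eta$ is a positive integer, a \emph{cell} is an interval $[j\eta,(j+1)\eta]$ with $j\in\Z$.

\begin{lemma}\label{lem:cells}
Given a non-zero $P\in\Q[T]$, and integers $\alpha<\beta$ and $1/\eta\ge1$ in binary, one can compute in polynomial time at most $(\deg P)^2$ cells inside $[\alpha,\beta]$ such that they cover the roots of $P$ in $[\alpha,\beta]$ and each contains a root of $\widehat P$.
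\end{lemma}

\begin{proof}
For constant $P$ take no cells. Otherwise, recursively take the cells for $P'$. The rest of $[\alpha,\beta]$ consists of intervals with disjoint closures, and $P$ is strictly monotone on each closure. The signs of $P$ at its endpoints tell whether such a closure contains a root. If it does, find a cell in it containing that root by binary search, and add this cell. At most $\deg P$ cells are added.
\end{proof}

\begin{theorem}[K\"oppe et al.~{\cite[Section~4 and Theorem~10]{KKST}}]\label{thm:main}
Every instance whose bundles follow (EP), (EP-TI) or (WCC) has a proportional solution. If $n$ and $m$ are fixed and the data are rational, then an $\epsilon$-strong approximation of such a solution can be computed in time polynomial in $L$ and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:shift} gives existence, together with $P$ and $\vex^*$. Let $Z$ be the set of roots of $\widehat P$ in $[0,1]$. Apply Lemma~\ref{lem:gap} to $\widehat P$ and each polynomial~\eqref{eq:residual} of each branch, and let $\gamma$ be the least output. Then
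\begin{equation}\label{eq:gap}
  \vez\in Z^N\ \text{ and }\ R(\vez)<\gamma\quad\Longrightarrow\quad R(\vez)=0.
\end{equation}
Let $\eta$ be the largest power of $1/2$ with $\eta\le\epsilon$ and $2\Lambda\eta<\gamma$. Apply Lemma~\ref{lem:cells} to $P$ on $[0,1]$, and let $A$ be the set of left endpoints of the cells. \emph{Return a point $\vea\in A^N$ of least residual.} This takes polynomial time: the size of $A^N$ is bounded in terms of $N$, and $\log(1/\eta)$ is polynomial in $L$ and $\log(1/\epsilon)$.

The cells cover the coordinates of $\vex^*$, so some point of $A^N$ is within $\eta$ of $\vex^*$. Hence $R(\vea)\le\Lambda\eta$. Every cell meets $Z$, so $\vea$ is within $\eta$ of some $\vez\in Z^N$. Hence $R(\vez)\le2\Lambda\eta<\gamma$. By~\eqref{eq:gap} and Observation~\ref{obs:residual}, $\vez$ is a proportional solution, and $\|\vea-\vez\|_\infty\le\epsilon$.
\end{proof}

\section{Generalizations}\label{section:generalizations}

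K\"oppe et al.\ invoke Renegar's algorithm once more, for best responses described by arbitrary quantifier-free formulae~\cite[Theorem~12(2)]{KKST}. For compact sets of ballots our lemmata can replace it there too. We combine them with a perturbed minimisation in the spirit of the critical point method~\cite{GV,BPR}.

\begin{theorem}\label{thm:general}
Fix $N$. Let $\varphi$ be a Boolean combination of sign conditions on densely written polynomials $h_1,\dots,h_s\in\Q[x_1,\dots,x_N]$, and suppose that the set $\Sigma\subseteq\R^N$ that it defines is non-empty and compact. Then an $\epsilon$-strong approximation of a point of $\Sigma$ can be computed in time polynomial in the length of $\varphi$ and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
Take a point of $\Sigma$ at which as many $h_j$ as possible vanish, and let $I$ be the set of their indices. Let $\Sigma_0\subseteq\Sigma$ consist of all points with the same sign vector. A limit of such points lies in $\Sigma$, and by maximality no further $h_j$ vanishes at it. Thus $\Sigma_0$ is compact. In particular it is not open, so $I\ne\emptyset$. Choose a compact neighbourhood $U$ of $\Sigma_0$ on which the $h_j$ with $j\notin I$ keep their signs. The zeros of $\max_{j\in I}|h_j|$ in $U$ are then exactly the points of $\Sigma_0$.

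List $\pm h_1,\dots,\pm h_s$ as $g_1,\dots,g_{2s}$, and let $J$ index the entries $\pm h_j$ with $j\in I$. Let $k\ge1$ bound all degrees, put $D=((2N+1)k+1)^{2N+1}+1$, and let $\vey(t)=(t^D,\dots,t^{D^N})$. Let $\vex(t)$ minimise
\[
  F_t(\vex)=\max_{j\in J}\bigl(g_j(\vex)-t^{D^{N+j}}\bigr)-\vey(t)\cdot\vex
\]
over $U$. As $t\to0$, $F_t$ converges uniformly on $U$ to $\max_{j\in I}|h_j|$. So along some sequence $\vex(t)$ tends to a point $\vex^*\in\Sigma_0$ and lies in the interior of $U$. Then $\vey(t)$ is a convex combination of the gradients $\nabla g_j(\vex(t))$ of the indices attaining the maximum, since otherwise a separating direction would decrease $F_t$. By Carath\'eodory's theorem, a set $E$ of at most $N+1$ such indices suffices. Pass to a subsequence on which $E$ is constant. With $\rho$ the value of the maximum and $\mu_j$ the coefficients of the combination, we have at $\vex=\vex(t)$
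\[
  \sum_{j\in E}\mu_j\nabla g_j(\vex)=\vey(t),
  \qquad
  g_j(\vex)-\rho=t^{D^{N+j}}\quad(j\in E).
\]
Eliminate one $\mu_j$ using $\sum_{j\in E}\mu_j=1$. This leaves $N+|E|$ equations of degree at most $k$ in $N+|E|$ unknowns. The exponents on the right are increasing powers of $D$, though not necessarily consecutive ones. Skipping powers does not change the order of the numbers $r(\vea)$ in the proof of Lemma~\ref{lem:eliminate}, so that lemma applies, with $q=1$. Multiply its outputs over all $i\in[N]$ and all $E\subseteq[2s]$ with $1\le|E|\le N+1$. In polynomial time we obtain a non-zero $P$ that vanishes at every coordinate of $\vex^*$.

Make $P$ monic and let $B$ be the sum of the absolute values of its coefficients, rounded up; then $[-B,B]$ contains its real roots. Compute a common Lipschitz constant $\Lambda'$ of the $h_j$ on $[-B,B]^N$ by bounding their derivatives term by term. Let $\gamma$ be the least output of Lemma~\ref{lem:gap} for $\widehat P$ and the $h_j$. Apply Lemma~\ref{lem:cells} on $[-B,B]$, with $\eta$ the largest power of $1/2$ such that $\eta\le\epsilon$ and $2\Lambda'\eta<\gamma$.

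Each product of $N$ of the resulting cells contains a point whose coordinates are roots of $\widehat P$. For any such point $\vez$ and a corner $\vea$ of the product, $|h_j(\vea)-h_j(\vez)|<\gamma/2$. Hence $h_j(\vez)=0$ if $|h_j(\vea)|<\gamma/2$, and otherwise $h_j(\vez)$ has the sign of $h_j(\vea)$. We can therefore evaluate $\varphi(\vez)$ from $\vea$. A product containing $\vex^*$ passes this test, and we return a corner of any product that passes.
\end{proof}

\begin{remark}
Let $f$ be a continuous self-map of a non-empty compact convex set of ballot profiles, with graph defined by a quantifier-free formula $\psi(\vex,\vez)$ over $\Q$. Then $\psi(\vex,\vex)$ defines the set of fixed points, which is compact and, by Brouwer's theorem, non-empty. So Theorem~\ref{thm:general} yields~\cite[Theorem~12(2)]{KKST} for compact sets of ballots. In~\cite{KKST} these sets are only said to be closed and convex, which does not guarantee a fixed point: consider $x\mapsto x+1$ on $\R$.
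\end{remark}

\section{Outlook}

For fixed numbers of voters and candidates, resolving cumulative delegations needs one application of Brouwer's theorem, two counts of monomials and binary search. The price is a worse dependence on the fixed parameter $N=nm$. The linear systems behind Lemma~\ref{lem:shift} have $N^{\Theta(N^2)}$ unknowns, whereas the bound of Renegar quoted in~\cite{KKST} contributes a factor of $N^{O(N)}$. It would be interesting to match that factor with an equally short argument.

\end{document}
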